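# Critical Exponents of Local Sequence Alignment at Large Gap Cost

Claude

*Autonomous unpublished manuscript*

The transition between the logarithmic and linear phases of local alignment is studied for two independent sequences of independent, identically distributed letters. The scaling theory based on directed paths in a random potential predicts a score of order $t^{1/3}$ on the transition line, and of order $\varepsilon^{-1/2}$ at a distance $\varepsilon$ from it. We prove that, for every symmetric non-additive scoring matrix and every sufficiently large linear gap cost, the mean Smith–Waterman score at a given cell is instead of order $t^{1/2}$ and $\varepsilon^{-1}$. The decay rate of its tail vanishes linearly in $\varepsilon$. For binary sequences with a small mismatch-to-gap ratio $g$, the directed-path law for that rate must fail once $\varepsilon\ll g^5$.

---

A similarity between two sequences can be recognized from an alignment score only if that score exceeds what unrelated sequences produce. The size of this background therefore limits any score-based search. For *local* alignment, the background grows logarithmically or linearly with the sequence length, depending on the scoring parameters [1]. Scaling arguments place the best parameters for detecting weak similarities near the line separating the two regimes [2].

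Let $P_i$ and $Q_j$ be independent letters from a finite alphabet, with probabilities $p_b>0$. An *alignment* of two words of lengths $m$ and $n$ is a directed lattice path from $(0,0)$ to $(m,n)$. Its diagonal steps are pairings and its other steps are gaps. A pairing scores $s(P_i,Q_j)$, a gap costs $a$, and a term $\sigma(m+n)$ is added. We assume that $s$ is symmetric and *non-additive*, that is, not of the form $s_1(b)+s_1(b')$.

The transition occurs at the value $\sigma_c$ for which the optimal score of two words of length $n$ has mean $o(n)$. Let $S(m,n)$ be the optimal score of the first $m$ and $n$ letters at $\sigma_c$. For $\sigma=\sigma_c-\varepsilon$, put

$$h_t=\max_{0\le m,n\le t}\,[S(m,n)-\varepsilon(m+n)].\tag{1}$$

With the words read backwards, this is the entry of the Smith–Waterman matrix at the cell $(t,t)$. We write $h_t^*$ for the best score over all pairs of subwords of two words of length $t$.

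Hwa and Lässig [3] proposed that alignments of random sequences belong to the universality class of a directed path in a Gaussian random potential. Their model has unbiased letters $\pm1$, $s(P,Q)=PQ$ and $a=1/(2g)$, and they single out small $g$ as the regime of biological interest. In our units, they obtain a score variance $g^{-2/3}N^{2/3}$ at length $N$, and they interpret the local–global transition as a wetting phenomenon. Balancing these fluctuations against $\varepsilon N$ leads to the predictions [2,4]

$$\mathbb Eh_t\sim t^{1/3}\ \ (\varepsilon=0),\qquad \mathbb Eh_\infty\sim\varepsilon^{-1/2},\qquad -\log\mathbb P(h_\infty>x)\sim(g\varepsilon)^{1/2}x.\tag{2}$$

Rigorous work establishes the two phases and the logarithmic asymptotics away from the line [1,5], but to our knowledge gives no critical exponents. Global scores are known to fluctuate on the scale $N^{1/2}$ when the letters or scores are sufficiently asymmetric [6], and a related bound on the rate function appears in [7]. Those results do not cover the symmetric model of [3].

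In this Letter we determine the exponents at large gap cost, and find that none of the laws (2) holds asymptotically. Constants $c,C>0$ depend only on $p$ and $s$ unless they carry a subscript.

**Theorem.** *There is $a_0=a_0(p,s)$ such that the following hold for every $a\ge a_0$.*

*(A) Let $\varepsilon\ge0$ and $\xi=\min(t^{1/2},\varepsilon^{-1})$. If $\xi\ge C_a$, then*
$$c_a\,\xi\le\mathbb Eh_t\le C\xi .$$

*(B) If $0<\varepsilon\le ca^{-3}$, then for all sufficiently large $x$,*
$$e^{-Ca^2\varepsilon x}\le\mathbb P(h_\infty>x)\le e^{-c\varepsilon x}.$$

*(C) For such $\varepsilon$ and all sufficiently large $t$,*
$$\frac{c\log t}{a^2\varepsilon}\le\mathbb Eh^*_t\le\frac{C\log t}{\varepsilon}.$$
*At $\varepsilon=0$ and large $t$, one has $c_a\,t^{1/2}\le\mathbb Eh_t^*\le C(t\log t)^{1/2}$.*

The lower bounds come from a feature of sequences that an independent potential lacks. If nearby letters of $P$ repeat slightly less often than usual, then nearby diagonals of the lattice become anticorrelated, and a path gains more by switching between them. The gain is of first order in the perturbation, while its cost in probability is of second order.

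**Proposition.** *If $a\ge a_0$, $N\ge Ca^2$ and $0\le\theta\le a^{-2}$, then*
$$\mathbb P\Big(S(N,N)\ge\mathbb ES(N,N)+\frac{c\theta N}{a}-CN^{1/2}\Big)\ge\frac14e^{-C\theta^2N}.\tag{3}$$

We first show that some diagonal near the optimal path carries a negative mean score (Lemmas 1 and 2). We then identify this quantity with the response to letter correlations (Lemma 3), which gives (3). Two stopping arguments (Lemmas 4 and 5) complete the proof of the theorem.

We begin with the *perturbed ensembles*. Extend both sequences to all integer indices. Take $\theta_1,\dots,\theta_{R_1}\ge0$ with sum $\theta\le a^{-2}$, where $R_1$ is a constant to be fixed in Lemma 2. Under the law $\nu$, each $P_i$ with $1\le i\le N$ has conditional distribution

$$p_b+\sum_d\theta_d\big(p_b-\mathbf 1\{b=P_{i-d}\}\big)\tag{4}$$

given the earlier letters. All other letters are drawn independently from $p$. Formula (4) gives three properties, with constants independent of $R_1$.

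- (a) The density of $\nu$ with respect to the unperturbed law has second moment at most $e^{C\theta^2N}$. Its relative entropy is therefore $\mathcal D\le C\theta^2N$.
- (b) Changing one letter multiplies this density by $1+O(\theta)$.
- (c) A disagreement at $i$ changes the law (4) at $i+d$ by at most $\theta_d$ in total variation. Two continuations from different values of $P_i$ can thus be coupled with at most $\theta/(1-\theta)$ further disagreements on average. Also, $\nu$ can be coupled to the unperturbed law with $O(\theta N)$ disagreements on average.

Until the proposition is proved, $\mathbb E$ refers to $\nu$, $a$ is large, $N\ge Ca^2$, and $S=S(N,N)$. Changing one letter changes $S$ by at most $C$. We write $s(b,b')=\tilde s(b,b')+s_1(b)+s_1(b')$, where $\tilde s\ne0$ has mean zero in each argument.

A *track* is a function $f:\{0,\dots,N\}\to\mathbb Z$ with $f(0)=0$. It *reads* the letter $Q_{i+f(i)}$ at $i$, and its variation is $V(f)=\sum_i|f(i)-f(i-1)|$. The track of an alignment is defined by letting $i+f(i)$ be the partner of the last paired index up to $i$, or zero if there is none. Then $V(f)$ is at most the number of gaps, and $i$ is paired whenever $f(i)=f(i-1)$. Let $r$ be the track of the optimal alignment, with ties broken by a fixed rule.

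Call $i$ a *record* of $f$ if $i+f(i)$ exceeds all its earlier values. If $V_\pm$ are the upward and downward variations of $f$, the maximum of $i+f(i)$ is at least $N+V_+-V_-$. It is also at most $V_+$ plus the number of records. Hence all but $V(f)$ indices are records.

We use two facts about the Shannon entropy $\mathsf H$. First, $m$ integer random variables with $\mathbb E\sum|x_j|\le v$ have joint entropy at most

$$m\log(1+2v/m)+2v\log(1+m/2v),\tag{5}$$

by comparison with geometric variables.

Second, suppose that for each fixed $\omega$ the variable $Z_\omega$ has unperturbed moment generating function at most $e^{\lambda^2v(\omega)}$ for $|\lambda|\le1/b$. If $\omega$ is then chosen as a function of the sequences,

$$|\mathbb EZ_\omega|\le2\big[\mathbb Ev(\omega)\,(\mathsf H(\omega)+\mathcal D)\big]^{1/2}+2b\,(\mathsf H(\omega)+\mathcal D).\tag{6}$$

Indeed, the variational formula for relative entropy gives $\lambda\mathbb EZ_\omega-\lambda^2\mathbb Ev(\omega)\le\mathsf H(\omega)+\mathcal D$, and we optimize over $\lambda$. This bound and its use in chaining are standard [8].

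To study the *neighborhood of the optimal path*, define

$$e_d=\mathbb E\sum_{i=1}^N\tilde s(P_{i+d},Q_{i+r(i)}),\qquad X_R(f)=\sum_{i=1}^N\sum_dk_R(d)\,\tilde s(P_i,Q_{i+f(i)+d}),$$

where $k_R(d)=(1-|d|/R)_+$. We use the metric

$$\rho(f,f')^2=\sum_i\min\{|f(i)-f'(i)|^2/R,\ R\}.$$

Let $R\le\ell$ be powers of two with $R\ge1$ and $2\le\ell\le a^2$. For random tracks with $\mathbb EV(f),\mathbb EV(f')\le N/\ell$, we claim that

$$|\mathbb E[X_R(f)-X_R(f')]|\le C\big[\mathbb E\rho(f,f')^2\,(\mathsf H(f)+\mathsf H(f'))\big]^{1/2}+\frac{CRN\log\ell}{\ell}.\tag{7}$$

The same bound holds for $|\mathbb EX_R(f)|$, with $RN$ in place of $\mathbb E\rho^2$ and without $\mathsf H(f')$.

To prove this, discard the indices that are not records of both tracks, at a mean cost $CRN/\ell$. For fixed tracks, what remains is $\sum A_{ij}\tilde s(P_i,Q_j)$. The row and column sums of $|A|$ are at most $CR$, so $\|A\|\le CR$. Moreover $\sum A_{ij}^2\le C\rho^2$.

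The function $\tilde s$ is a finite sum of products of bounded centered functions. For one such product, Hoeffding's lemma applied to each sequence in turn bounds the moment generating function by $\det(1-C\lambda^2A^{T}A)^{-1/2}$. By Hölder's inequality, (6) applies with $v=C\rho^2$ and $b=CR$. The entropies are at most $CN\log\ell/\ell$ by (5), and $\mathcal D\le CN/\ell^2$. This gives (7).

We next approximate $r$ on a sequence of scales. For a positive integer $u$, *lazy rounding with step $u$* replaces an integer sequence $x_j$ starting at zero by multiples $y_j$ of $u$. We take $y_j$ as close as possible to $y_{j-1}$ subject to $|y_j-x_j|<u$. Whenever $y_j\ne y_{j-1}$, the value $y_j$ lies between $x_{j-1}$ and $x_j$. The variation therefore does not increase.

Suppose $\mathbb EV(r)\le N/\ell$. For $u=R,R/2,R/4,\dots$, sample $r$ at the multiples of $\tau=\max(1,\ell u^2/R)$. Round the samples lazily with step $\max(u,1)$, and hold the result constant between sampling times. Call this track $f_u$.

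Sampling changes $r$ by at most $(\tau-1)V(r)$ in the $\ell^1$ norm, and $\min(x^2/R,R)\le|x|$. Together with (5), this gives

$$\mathbb E\rho(r,f_u)^2\le\frac{CNu^2}{R},\qquad \mathsf H(f_u)\le\frac{CN}{\ell u}\log\Big(e+\frac Ru\Big).\tag{8}$$

After $O(\log\ell)$ halvings of $u$ we have $f_u=r$. Summing (7) over consecutive scales yields

$$|\mathbb E[X_R(r)-X_R(f_u)]|\le\frac{CN}{\ell^{1/2}}\Big(\frac uR\Big)^{1/3}+\frac{CRN\log^2\ell}{\ell}.\tag{9}$$

**Lemma 1.** *The optimal alignment has at most $CN/a^2$ gaps on average, and $cN/a\le e_0\le CN/a$.*

*Proof.* Let $n$ be its number of gaps. Comparison with any other alignment, with track $f$ and $n'$ gaps, gives

$$X_1(r)-(a-C)n\ge X_1(f)-(a+C)n'.\tag{10}$$

The gapless alignment shows that $n\le CN/a$ and $\mathbb En\le2e_0/a$. Let $\ell$ be the largest power of two not exceeding $\min(a^2,N/\mathbb En)$. Equations (7)–(9) with $R=u=1$ give $e_0\le CN\ell^{-1/2}$. If $\ell\le a^2/2$, then
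$$\frac{N}{2\ell}<\mathbb En\le\frac{CN}{a\ell^{1/2}}.$$
Thus $\ell\ge ca^2$ in all cases, and both upper bounds follow.

For the lower bound, cut $[1,N]$ into blocks of length $\lceil a^2\rceil$. In each block, offset $1$ can replace offset $0$ at the price of two gaps. In the unperturbed ensemble, the resulting change of $X_1$ is a sum of bounded, centered, 1-dependent terms with total variance of order $a^2$. By the central limit theorem it exceeds $3a$ with probability at least $c$. Switching in those blocks makes the mean of the right side of (10) at least $cN/a$. By (c), its maximum over alignments changes by only $O(\theta N)$ in mean under $\nu$. ∎

We keep this value of $\ell$, so that $ca^2\le\ell\le a^2$. The next step is a *sum rule*: the score $e_0$ gained on the path is largely cancelled on the diagonals around it.

**Lemma 2.** *There is a constant $R_1$ such that $e_d\le-cN/a$ for some $0<|d|<R_1$.*

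*Proof.* We first find a scale on which $r$ is nearly straight, by a pigeonhole argument familiar from quantitative differentiation. Let $\beta$ be a small power of two and let $j_1=j_1(\beta)$ be large. Extend $r$ as a constant to a length at most $2N$ that is divisible by $\beta^{-4j_1}\ell$.

Choose an index uniformly. Let $Y_j$ be $\ell$ times the slope of the chord of $r$ over the block of length $\beta^{-4j}\ell$ containing this index. Then $Y_j$ is a reverse martingale with $\mathbb E|Y_j|\le1$. For $\phi(y)=(1+y^2)^{1/2}$, the numbers $\mathbb E\phi(Y_j)$ decrease and lie in $[1,2]$. Hence for some $1\le j\le j_1$,

$$\mathbb E\big[\phi(Y_{j-1})-\phi(Y_j)-\phi'(Y_j)(Y_{j-1}-Y_j)\big]\le1/j_1 .$$

The event $|Y_j|\le\beta^{-2}$ has probability at least $1-\beta^2$. On it, the bracket is at least $c_\beta\min(x,x^2)$, where $x=|Y_{j-1}-Y_j|$. Taking $j_1$ large enough gives

$$\mathbb E\big[\,|Y_{j-1}-Y_j|\,;\ |Y_j|\le\beta^{-2}\big]\le\beta^4 .$$

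Put $L=\beta^{-4j}$, $R=\beta L$ and $u=\beta^2L$. The distance from $r$ to its chord on a block of length $L\ell$ is bounded by the sum of two terms. One is $L$ times the block average of $|Y_{j-1}-Y_j|$. The other is the variation of $r$ on the relevant sub-block, whose mean is at most $\beta^4L$. By Markov's inequality, the distance exceeds $u$ at an expected fraction at most $3\beta^2$ of the indices.

Round the values of $r$ at the block ends lazily with step $u$, interpolate linearly, and take integer parts. The resulting track $\bar r$ has $V(\bar r)\le V(r)$ and lies within $2u$ of the chords. Therefore, using (5),

$$\mathbb E\rho(r,\bar r)^2\le C\beta^2RN,\qquad \mathsf H(\bar r)\le\frac{CN}{\ell L}\log\frac1\beta .$$

By (7) and (8), both $|\mathbb E[X_R(f_u)-X_R(\bar r)]|$ and $|\mathbb EX_R(\bar r)|$ are at most $CN\ell^{-1/2}[\beta\log(1/\beta)]^{1/2}+o(N/a)$. Here $a\to\infty$ with $\beta$ fixed.

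We have $r(i+d)=r(i)$ except at $|d|V(r)$ indices. Shifting the summation index in $X_R(r)$ and applying (9) therefore gives

$$\Big|\sum_dk_R(d)\,e_d\Big|\le C\beta^{1/3}N/a+o(N/a).\tag{11}$$

By Lemma 1 we can fix $\beta$ so that the right side is at most $e_0/2$. Some $0<|d|<R$ then has $e_d\le-e_0/(2R)$. Take $R_1=\beta^{-4j_1}$. ∎

We now turn to the *response to letter correlations*. Let $S^{i\to b}$ be the optimal score after $P_i$ is replaced by $b$, and put

$$\Gamma_d=\sum_{i=1}^N\mathbb E\sum_b\big(\mathbf 1\{P_{i+d}=b\}-p_b\big)\,S^{i\to b}.$$

If the optimal path never moved after a replacement, $\Gamma_d$ would equal $e_d$ up to $O(N/a^2)$. The path does move, and the total gain from such moves is of the same order as $e_0$. We must show that this gain is nearly uncorrelated with $P_{i+d}$.

**Lemma 3.** *For $0<|d|<R_1$, one has $\Gamma_d=e_d+o(N/a)$ as $a\to\infty$, uniformly in $N$ and $\nu$.*

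*Proof.* If the optimal alignment pairs $i$ with the letter $y$, write

$$S^{i\to b}-S=s(b,y)-s(P_i,y)+G_i(b),\qquad0\le G_i(b)\le C.$$

At unpaired indices put $G_i(b)=0$. These indices contribute $O(N/a^2)$ to all the sums below.

By (b), resampling $P_i$ from $p$ changes the mean score by $O(\theta)$. As in [9], this balances the gains against the score lost on the old path:

$$\mathbb E\sum_i\sum_bp_bG_i(b)=e_0+O(N/a^2)\le CN/a.\tag{12}$$

With $z_i(b)=\mathbf 1\{P_{i+d}=b\}-p_b$, we also have

$$\Gamma_d=e_d+\sum_b\mathbb E\sum_iz_i(b)G_i(b)+O(N/a^2).\tag{13}$$

Fix letters $b,x,y$ and a level $\zeta>0$. Let $U$ be the set of indices $i$ with $P_i=x$, partner letter $y$, and $G_i(b)>\zeta$. Write $p_*=\min_bp_b$. We will show, for each fixed integer $K$, that

$$\Big|\mathbb E\sum_{i\in U}z_i(b)\Big|\le\big[C(1-p_*)^K+o(1)\big]\,\mathbb E|U|+C_KNa^{-3/2},\tag{14}$$

uniformly in $\zeta$. Integrating over $\zeta$, summing over the letters, and using (12) and (13) then proves the lemma, since $K$ is arbitrary.

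*Witnesses.* For $i\in U$, let $r_i$ be the track of the optimal alignment after the replacement $P_i\to b$. Put $\eta=a^{-1/2}$. Call a track $f$ *regular at $i$* if $\sum_{l\in I}|f(l)-f(l-1)|\le\eta|I|$ for every interval $I\ni i$.

Every finite family of intervals has a subfamily with the same union that splits into two classes of disjoint intervals. It follows that $r$ is irregular at no more than $2V(r)/\eta$ indices. By (b), the law of the modified sequence has bounded density with respect to $\nu$. Thus the expected number of $i\in U$ with $r_i$ irregular at $i$ is $O(Na^{-3/2})$.

For a letter $y'$, put
$$w(y')=s(b,y')-s(x,y')-s(b,y)+s(x,y).$$
Let $U_{y'}$ consist of the $i\in U$ at which $r_i$ is regular and reads $y'$. For such $i$, the alignment behind $r_i$ has score $S-w(y')+G_i(b)$ on the original sequences. It is therefore less than $w(y')-\zeta$ below the optimum, which forces $y'\ne y$.

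*Covering the witnesses by few tracks.* For each $y'\ne y$ we build a list $F=F_{y'}$ in $K$ rounds, starting from $\{r\}$. Write $F(l)$ for the set of its values at $l$.

In one round, consider each $i\in U_{y'}$ with $r_i(i)\notin F(i)$. Let $I_i\ni i$ be the maximal interval on which $r_i(l)\notin F(l)$. All tracks vanish at zero, so just before $I_i$ the track $r_i$ agrees with some $f^{(i)}\in F$. Select two classes of disjoint intervals $I_i$ that together cover $\bigcup I_i$. For each class and each $f\in F$, add a new track. It equals $r_i$ on those intervals of the class with $f^{(i)}=f$, and equals $f$ elsewhere.

The final list has $3^K$ tracks. In each round, $|F(i)|$ increases for every $i$ still under consideration. Hence for $i\in U_{y'}$,

$$r_i(i)\in F_{y'}(i)\quad\text{or}\quad|F_{y'}(i)|>K.\tag{15}$$

Let $T$ be the set of indices at which some track of some final list differs from $r$. All selected intervals lie in $T$. Since $r_i-f^{(i)}$ vanishes just before $I_i$, a track created from $f$ has variation at most $3V(f)+2\eta|T|$. Every listed track therefore satisfies

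$$V(f)\le3^K\big(V(r)+\eta|T|\big).\tag{16}$$

Let $U'\subset T$ be the set of $l$ such that $P_l=x$, $r$ reads $y$, and some track of some $F_{y'}$ reads $y'$. Call $l$ exceptional if $r$ jumps at $l$, or if $l$ lies in a selected interval $I_i$ and $r_i$ jumps at $l$. There are at most $V(r)+C_K\eta|T|$ exceptional indices.

At any other $l\in U'$, the optimal alignment pairs $l$ with $y$, and an alignment less than $w(y')-\zeta$ below the optimum pairs $l$ with $y'$. Thus $G_l(b)>\zeta$, and

$$|U'\setminus U|\le V(r)+C_K\eta|T|.\tag{17}$$

*Freezing the lists.* Write $\mathcal E$ for any quantity bounded by $o(1)\,\mathbb E|T|+C_KNa^{-3/2}$. For fixed lists and $l\in T$, let $\psi_l\in[-1,1]$ be a function of $P_l$, $P_{l+d}$ and the letters read at $l$. Let $\bar\psi_l$ be its unperturbed mean. We claim that, for the random lists above,

$$\Big|\mathbb E\sum_{l\in T}(\psi_l-\bar\psi_l)\Big|\le\mathcal E.\tag{18}$$

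By (16), we may keep only the indices that are records of all listed tracks. Each letter then enters at most $C_K$ terms, so the terms split into $C_K$ families of independent variables. By Hoeffding's lemma and Hölder's inequality, (6) applies with $v=C_K|T|$ and no restriction on $\lambda$. By (5), (16) and Lemma 1, the entropy of the lists is at most $C_K(N/a^2+\eta\,\mathbb E|T|)\log a$. This proves (18).

We apply (18) three times.

1. For fixed lists, each $l\in T$ belongs to $U'$ with probability at least $p_*^3$. Hence $\mathbb E|U'|\ge p_*^3\,\mathbb E|T|-\mathcal E$. With (17), this gives $\mathbb E|T|\le2p_*^{-3}\,\mathbb E|U|+C_KNa^{-3/2}$.
2. By (15), an index of $U_{y'}\setminus U'$ has more than $K$ distinct positions in $F_{y'}$, none carrying $y'$. Hence $\mathbb E|U\setminus U'|\le C(1-p_*)^K\,\mathbb E|T|+\mathcal E$.
3. For fixed lists, $z_l(b)$ is independent of the event $l\in U'$, because $d\ne0$. Hence $|\mathbb E\sum_{l\in U'}z_l(b)|\le\mathcal E$.

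These three estimates and (17) give (14). ∎

*Proof of the proposition.* Differentiating the product of the conditional laws (4) gives

$$\frac{\partial\,\mathbb ES}{\partial\theta_d}=\sum_i\mathbb E\sum_b\big(p_b-\mathbf 1\{b=P_{i-d}\}\big)\,\mathbb E[S\mid P_{<i},P_i=b]=-\Gamma_{-d}+O(\theta N),$$

where the second equality uses (c).

Next, condition on all letters except $P_i$ and $P_{i+d}$, and write $S_{b,b'}$ for the score as a function of these two. By (b), their contribution to either $\Gamma_d$ or $\Gamma_{-d}$ is
$$\sum_bp_bS_{b,b}-\sum_{b,b'}p_bp_{b'}S_{b,b'}+O(\theta).$$
Thus $\Gamma_d=\Gamma_{-d}+O(\theta N+R_1)$.

By Lemmas 2 and 3, some partial derivative of $\mathbb ES$ is at least $2cN/a$ at every admissible parameter vector. Given $\theta\le a^{-2}$, maximize $\mathbb ES-(cN/a)\sum_d\theta_d$ over the simplex $\sum_d\theta_d\le\theta$. The maximum must lie on the face $\sum_d\theta_d=\theta$. From now on $\mathbb E$ is again the unperturbed mean, and we have found $\nu$ with

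$$\mathbb E_\nu S\ge\mathbb ES+c\theta N/a.\tag{19}$$

By (c), revealing the letters in order produces bounded martingale differences under $\nu$. The event $S\ge\mathbb E_\nu S-CN^{1/2}$ therefore has $\nu$-probability at least $1/2$. The Cauchy–Schwarz inequality and (a) give (3). ∎

It remains to pass to the *transition line*. The next two lemmas hold for every $a\ge0$. Put $M(m,n)=\mathbb ES(m,n)$. Superadditivity and symmetry give
$$2M(m,n)\le M(m+n,m+n)\le0.$$

Every maximum of scores involving $n$ letters obeys the bounded-differences inequality $\mathbb P(|Z-\mathbb EZ|>x)\le2e^{-cx^2/n}$. So do its conditional versions and its conditional means. In particular, each such variable lies within a *margin* $Cn^{1/2}$ of its mean with probability at least $0.9$.

**Lemma 4.** *At $\varepsilon=0$, $\mathbb Eh_t\le Ct^{1/2}$.*

*Proof.* Put $m_t=\mathbb Eh_t$, and let $w=Ct^{1/2}$ be a margin for $4t$ letters. Call $i$ *good* if $h_t$, evaluated on $P_{i+1},P_{i+2},\dots$ and a fresh second sequence, has conditional mean at least $m_t-w$.

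With probability at least $0.9$, there is a first $i\le t$ with $\max_{j\le t}S(i,j)\ge m_t-w$. Given $Q$, this is a stopping time for $P$, so it is good with conditional probability at least $0.9$.

Thus, with probability at least $0.8$, there is a first $j\le t$ such that $S(i,j)\ge m_t-w$ for some good $i\le t$. Take the smallest such $i$. Given $P$, this $j$ is a stopping time for $Q$. The best continuation from $(i,j)$ therefore scores at least $m_t-2w$ with conditional probability at least $0.9$.

Hence $h_{2t}\ge2m_t-3w$ with probability at least $0.7$, which implies $m_{2t}\ge2m_t-4w$. A union bound gives $m_t\le C(t\log t)^{1/2}=o(t)$. Iterating, $m_t\le\sum_{k\ge0}2^{-k}C(2^kt)^{1/2}\le Ct^{1/2}$. ∎

For the matching lower bound we need Alexander's estimate [10] on the convergence of the mean score, without its logarithm.

**Lemma 5.** *$M(N,N)\ge-C_aN^{1/2}$.*

*Proof.* Constants in this proof may depend on $a$. A path from $(0,0)$ to $(m,n+1)$ meets any path from $(0,1)$ to $(m,n)$. Exchanging their tails shows that $M(m,n)$ is concave in $n$.

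Let $\Psi(m,n)=\lim_kM(km,kn)/k$ and $\Lambda=\Psi-M\ge0$. Both functions are Lipschitz, and $\Lambda(m,0)=0$. Split a path at its middle column. Concavity and a union bound give
$$M(2m,2n)\le2M(m,n)+C(m+n)^{3/4},$$
and hence $\Lambda(m,n)\le C(m+n)^{3/4}$. For $\kappa>0$ and $\chi(x)=x^{1/2}+\kappa x^{3/4}$, the number
$$K=\sup\Lambda(m,n)/\chi(m+n)$$
is therefore finite. It suffices to bound $K$ independently of $\kappa$.

We need the inequality

$$\mathbb E\max_{0\le j\le n}[S(m,j)+M(m',n-j)]\le M(m+m',n)+C(m+m'+n)^{1/2}.\tag{20}$$

To prove it, stop at the first $j$ for which the bracket is at least the left side minus one margin. The remaining $m'$ and $n-j$ letters are fresh. With probability at least $0.8$, $S(m+m',n)$ is thus at least the left side minus two margins, and (20) follows.

Now take $k=999$ and $n\ge2000$. Put $L=m+n$ and $D=\Lambda(1000m,1000n)$. For $|v|\le n$ define the even convex function

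$$W(v)=2\Psi(m,n)-\Psi(m,n+v)-\Psi(m,n-v).$$

Let $v_0\le n$ be the largest integer with $W(v_0)\le C_0L^{1/2}$. By the Lipschitz property we can fix $C_0$ so that $v_0\ge2000$. Put $\hat v=\max(|v|,v_0)$.

Splitting at the middle column gives

$$S(2km,2kn)=\max_{|j|\le kn}\,[S(km,kn+j)+S'(km,kn-j)],$$

where $S'$ is computed from the far ends of the words. Let $B_v$ be this maximum restricted to the window $|j-1000v|\le\hat v$.

With $z=1000v-j$, add $M(m,n+z)$ to the first term and $M(m,n-z)$ to the second, and apply (20) to each. By concavity, the added quantities sum to at least

$$M(m,n+\hat v)+M(m,n-\hat v)\ge2\Psi(m,n)-W(v)-2K\chi(2L)-C_0L^{1/2}.$$

The means on the right side of (20) are $M(1000m,1000(n\pm v))$. By $M\le\Psi$ and by concavity, their sum is at most

$$2000\Psi(m,n)-\max\{1000W(v),2D\}\le2000\Psi(m,n)-2W(v)-1.996D.$$

Consequently,

$$\mathbb EB_v\le2k\Psi(m,n)-W(v)-1.996D+2K\chi(2L)+CL^{1/2}.$$

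The range of $j$ is covered by using a bounded number of integers $v$ with $|v|\le v_0$, and a bounded number in each range $2^iv_0<|v|\le2^{i+1}v_0$. In the latter range, convexity gives $W(v)\ge2^{i-1}C_0L^{1/2}$. By concentration, $\sum_v\mathbb E(B_v-\mathbb EB_v-W(v))_+\le CL^{1/2}$ over the chosen $v$.

Since $M(2km,2kn)\ge2k\Psi(m,n)-K\chi(2kL)$, we obtain

$$1.996D\le K[\chi(2kL)+2\chi(2L)]+CL^{1/2}\le1.78K\chi(1000L)+CL^{1/2}.$$

Rounding general lengths down to multiples of $1000$ changes $\Lambda$ by at most $C$, and $D\le C$ when $n<2000$. Hence $K\le0.9K+C$. Let $\kappa\to0$ and recall that $\Psi(N,N)=0$. ∎

*Proof of the theorem.* Write $h^0_t$ for (1) at $\varepsilon=0$. Then $h_t\le h_t^0$, and Lemma 4 with concentration gives $\mathbb E(h_t^0)^4\le Ct^2$. For $0<\varepsilon\le1$ and $L=\lceil\varepsilon^{-2}\rceil$,

$$\mathbb Eh_\infty\le\mathbb Eh^0_L+\sum_{i\ge0}\mathbb E\big(h^0_{2^{i+1}L}-\varepsilon2^iL\big)_+\le C/\varepsilon,$$

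using $(x-y)_+\le x^4/y^3$. This proves the upper bound in (A).

For the lower bound, take $N=\lfloor\xi^2\rfloor$ and $\theta=C_aN^{-1/2}$ in (3). By Lemma 5, $S(N,N)\ge3N^{1/2}$ with probability at least $c_a$. On this event $h_t\ge N^{1/2}$, because $\varepsilon N\le N^{1/2}$.

For (B), concentration and $M\le0$ give

$$\mathbb P(h_\infty>x)\le\sum_{n\ge1}2(n+1)e^{-c(x+\varepsilon n)^2/n}\le C\varepsilon^{-4}e^{-2c\varepsilon x}.\tag{21}$$

Conversely, take $\theta=Ca\varepsilon$ in (3), which is allowed when $\varepsilon\le ca^{-3}$. For large $N$,

$$\mathbb P\big(S(N,N)-2\varepsilon N\ge2\varepsilon N\big)\ge\tfrac14e^{-Ca^2\varepsilon^2N}.\tag{22}$$

The choice $N=\lceil x/\varepsilon\rceil$ proves (B).

For (C) with $\varepsilon>0$, sum (21) over the starting cells to get the upper bound. For the lower bound, cut the words into disjoint blocks of length $N=\lfloor c\log t/(a\varepsilon)^2\rfloor$. The event in (22) has probability at least $t^{-1/2}/4$ in each pair of corresponding blocks, so it occurs somewhere with probability tending to one. At $\varepsilon=0$, use $h_t^*\ge h_t$ and a union bound over all pairs of subwords. ∎

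Several remarks describe the reach of these results. (i) In the binary model, (B) bounds the decay rate of the tail by $C\varepsilon/g^2$. This is much smaller than the predicted $(g\varepsilon)^{1/2}$ once $\varepsilon\ll g^5$. In that range, (2) overstates the significance of high scores. (ii) The corresponding length is $g^{-8}$. Indeed, (19), (a) and the Cauchy–Schwarz inequality give $\operatorname{Var}S(N,N)\ge cg^2N$ on letting $\theta\to0$. The law $g^{-2/3}N^{2/3}$ therefore cannot extend beyond $N\sim g^{-8}$. (iii) These scales are extreme when $g$ is small. The results are thus compatible with the simulations of [2,3] and with Tracy–Widom behavior in models with few gaps [11]. They make no claim about the wandering exponent or the localization transition of [3]. (iv) We have not estimated $a_0$, and the lower bounds are proved only for $a\ge a_0$. Whether the factor $(\log t)^{1/2}$ in (C) is necessary remains open here.

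In summary, at large gap cost the mean Smith–Waterman score at a cell grows as $t^{1/2}$ on the transition line, and saturates at order $1/\varepsilon$ just inside the logarithmic phase. Chance fluctuations in how often nearby letters of a single sequence agree already force this behavior. They set a quantitative limit on how far the directed-path description of alignment scores can be extended.

---

[1] R. Arratia and M. S. Waterman, Ann. Appl. Probab. **4**, 200 (1994).

[2] T. Hwa and M. Lässig, *Optimal detection of sequence similarity by local alignment*, cond-mat/9712081; R. Olsen, T. Hwa, and M. Lässig, *Optimizing Smith-Waterman alignments*, cond-mat/9811225.

[3] T. Hwa and M. Lässig, Phys. Rev. Lett. **76**, 2591 (1996).

[4] R. Bundschuh, Phys. Rev. E **65**, 031911 (2002).

[5] Y. Zhang, Ann. Appl. Probab. **5**, 1236 (1995); S. Grossmann and B. Yakir, Bernoulli **10**, 829 (2004).

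[6] J. Lember and H. Matzinger, Ann. Probab. **37**, 1192 (2009); C. Houdré and H. Matzinger, math/0702036; J. Lember, H. Matzinger, and F. Torres, arXiv:1211.5072. The idea of deriving fluctuations from the biased effect of a random change of letters comes from this line of work.

[7] R. Gong, C. Houdré, and J. Lember, arXiv:1506.06067.

[8] D. Russo and J. Zou, Proc. AISTATS (2016); A. R. Asadi, E. Abbe, and S. Verdú, Proc. NeurIPS (2018).

[9] R. Hauser and H. Matzinger, *Letter change bias and local uniqueness in optimal sequence alignments*, arXiv:1304.6521.

[10] K. S. Alexander, Ann. Appl. Probab. **4**, 1074 (1994).

[11] J. T. Duan, H. Matzinger, and I. Popescu, arXiv:1703.05788.
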